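# SHARP TOLERANCES FOR ROW DROPPING IN KELLEY'S CUTTING PLANE ALGORITHM

Claude

*Autonomous unpublished manuscript*

## Abstract

Murphy's three conditions for dropping rows are studied with a nonincreasing sequence of tolerances $\varepsilon_t\in(0,1]$ in place of a fixed one. For Kelley's algorithm on convex programs with a linear objective, box bounds and a Slater point, the sequences that guarantee convergence in value are determined in every dimension. With four or more variables, the test on multipliers and determinant requires exactly $\sum\varepsilon_t^2=\infty$, and the test on the pivot level requires exactly $\sum\varepsilon_t=\infty$. The test on multipliers alone, which was stated to be sufficient, can fail even with a fixed tolerance. The same three conclusions are obtained for Veinott's algorithm with five or more variables.

---

Murphy [5] gave three conditions under which the algorithms of Kelley [4] and Veinott [9] discard their nonbasic cuts, without the strict quasi-concavity used by Topkis [8] and by Eaves and Zangwill [2]. Column dropping is treated in the companion paper [6]. Each condition compares entries of the simplex tableau with a fixed $\varepsilon>0$. We determine how fast $\varepsilon$ may be sent to zero in Kelley's algorithm. The answer changes between two and three variables, and again between three and four. We also find that the determinant test, which appears in [5] as a way of keeping the tableau bounded, is needed for convergence itself once there are four variables.

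Other dropping rules rely on different information. Gonzaga and Polak [3] use vanishing tolerances, but apply them to constraint violations. Zhou, Gupta and Udell [10] drop all inactive cuts when a strongly convex term is kept in the subproblem. The closest negative result known to us is the example in [5], which alternates between tied optima and passes none of the three tests. In our examples every linear program has a unique optimal basis, and the test is passed at every iteration.

We work with the problem (NLP)

(1)  maximize $c\cdot x$

subject to

(2)  $g_i(x)\le 0$ for $i=1,\dots,m$, and $x\in X$.

Here $c\ne0$, $X\subset E^d$ is a box containing the origin, and the $g_i$ are convex and continuously differentiable near $X$. Put $G=\max_i g_i$ and assume $G(0)<0$. Let $S$ be the feasible region and $p^*$ the optimal value. A concave objective in $n$ variables is brought to this form with $d=n+1$.

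## The Cutting Planes

The *tangent function* of $g$ at $w$ is $y\mapsto g(w)+\nabla g(w)\cdot(y-w)$. For $x\in X\setminus S$, let $\lambda\in(0,1)$ satisfy $G(\lambda x)=0$, and choose $\rho\in[\lambda,1]$. The cut at $x$ is $\ell_x\le0$, where $\ell_x$ is the tangent function at $\rho x$ of a $g_i$ with $g_i(\rho x)=G(\rho x)$. This is the family of Topkis [8]. Kelley's cut has $\rho=1$ and Veinott's has $\rho=\lambda$.

**Lemma 1** There are constants $L\ge1$ and $\kappa>0$ such that every cut satisfies

(3)  $\ell_x\le0$ on $S$, $\quad|\nabla\ell_x|\le L$, $\quad\ell_x(x)\ge\kappa\operatorname{dist}(x,S)$.

Proof: The first two statements follow from convexity and compactness. Convexity also gives $\ell_x(\rho x)=G(\rho x)\ge|G(0)|(\rho-\lambda)$ and $\ell_x(0)\le G(0)$. The slope of $\tau\mapsto\ell_x(\tau x)$ is therefore at least $|G(0)|$, and $\ell_x(x)\ge|G(0)|(1-\lambda)$. Take $\kappa=|G(0)|/\operatorname{diam}X$.

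## The Algorithm

At iteration $k=0,1,\dots$ we solve the linear program LP$_k$, which maximizes $c\cdot x$ over $X$ subject to the stored cuts. LP$_0$ has no cuts. A *row* is a cut or a bound of $X$, written $r(x)\le0$; the bounds have gradients $\pm e_j$.

The solution consists of a point $x^k$, its value $p_k$, and a basis $B_k$. The basis is a set of $d$ rows that vanish at $x^k$, have independent gradients, and satisfy $c=\sum_{r\in B_k}y_r\nabla r$ with multipliers $y_r\ge0$. Thus for all $x$,

(4)  $p_k-c\cdot x=-\sum_{r\in B_k}y_r\,r(x)$.

If $x^k\in S$ we stop. Otherwise let $\ell_k$ be the cut at $x^k$. Let $\Delta_k$ be the absolute determinant of the gradients in $B_k$. The *pivot level* $\theta_k$ is the largest $\theta$ for which $c-\theta\nabla\ell_k$ is a nonnegative combination of those gradients.

Fix tolerances $1\ge\varepsilon_0\ge\varepsilon_1\ge\dots>0$ and one of the conditions below. An iteration *passes* if the condition holds, and $t$ denotes the number of earlier passes.

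**Condition 1** (a) $y_r\ge\varepsilon_t$ for all $r\in B_k$, and (b) $\Delta_k\ge\varepsilon_t$.

**Condition 2** Part (a) holds, and every earlier iteration passed.

**Condition 3** $\theta_k\ge\varepsilon_t$.

At a pass, all cuts outside $B_k$ are dropped. Bounds are never dropped. Whether or not the iteration passes, $\ell_k$ is then added. For constant $\varepsilon_t$ these are the procedures of [5]. Since $B_k$ is retained, $p_k\ge p_{k+1}\ge p^*$.

**Definition 1** A run *stalls* if it is infinite and $\inf_k\operatorname{dist}(x^k,S)>0$. The tolerances are *safe* in dimension $d$ if no run on any NLP with $d$ variables stalls.

A run that does not stall either stops at an optimal solution or has an optimal limit point, and its values tend to $p^*$. We shall prove that for Kelley's algorithm the safe tolerances are exactly as follows.

**Table 1**

| | $d\le2$ | $d=3$ | $d\ge4$ |
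|---|---|---|---|
| Condition 1 | all | $\sum\varepsilon_t=\infty$ | $\sum\varepsilon_t^2=\infty$ |
| Condition 2 | all | $\sum\varepsilon_t=\infty$ | none |
| Condition 3 | all | $\sum\varepsilon_t=\infty$ | $\sum\varepsilon_t=\infty$ |

To see why large multipliers may not suffice, apply (4) to $B_{k+1}$ at the point $x^k$:

(5)  $p_k-p_{k+1}=\sum_{r\in B_{k+1}}y_r\,r(x^k)$.

If $B_{k+1}$ arises from $B_k$ by a single exchange, only $\ell_k$ contributes, and a lower bound on its multiplier forces progress. This is the classical argument for exchange methods in Chebyshev approximation [1]. However, a bound that is slack at $x^k$ may also enter the basis and cancel the gain.

For example, consider

(6)  minimize $s(x)\equiv\sum_jx_j$ subject to $x\ge0$ and $s(x)-x_i/2\ge1$ for $i=1,\dots,4$,

whose value is $8/7$. If only rows 1 and 2 are kept, the value is 1, and the segment from $e_3$ to $e_4$ is optimal. The two rows can be given multipliers $1/2$, and the bounds on $x_1$ and $x_2$ multipliers $1/4$. All four multipliers are large, but the four gradients are dependent. Our main example is a smooth perturbation of (6) in which such sets become unique optimal bases and the iterates travel around $e_1,\dots,e_4$ forever.

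## Convergence Using Conditions 1 and 3

This section and the next apply to every choice of $\rho$.

**Lemma 2** Suppose $x$ satisfies the rows of $B_k$. Then

(7)  $p_k-c\cdot x\ \ge\ (\min_r y_r)\sum_{r\in B_k}|r(x)|\ \ge\ (\min_r y_r)\,\Delta_kL^{1-d}\,|x-x^k|$.

Also,

(8)  $p_k-p_{k+1}\ge\theta_k\,\ell_k(x^k)$.

Proof: The first inequality follows from (4). By Cramer's rule and Hadamard's inequality, the columns of the inverse of the matrix with rows $\nabla r$ have length at most $L^{d-1}/\Delta_k$. This gives the second. For (8), write $c=\theta_k\nabla\ell_k+\sum y_r'\nabla r$ with $y'_r\ge0$, and multiply by $x^k-x^{k+1}$.

**Lemma 3** In a stalled run there are $\delta>0$ and $N$ such that $\ell_k(x^k)\ge\delta$ for all $k$, and any $N$ consecutive iterations include a pass. If $j<k$ are consecutive passes, then $x^j,\dots,x^k$ are at mutual distances at least $\delta/L$.

Proof: The number $\delta$ comes from (3). If $\ell_i$ is still present in LP$_{i'}$, then $|x^i-x^{i'}|\ge\delta/L$. The box holds only boundedly many points with this separation.

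**Theorem 1** In every dimension the tolerances are safe for Condition 1 if $\sum\varepsilon_t^2=\infty$, and for Condition 3 if $\sum\varepsilon_t=\infty$. If $t\varepsilon_t^2\to\infty$, then under Condition 1 every limit point of the iterates is optimal.

Proof: By (3) and Lemma 2, a pass lowers the value by at least

(9)  $\kappa L^{-d}\varepsilon_t^2\operatorname{dist}(x^k,S)\quad$ or $\quad\kappa\varepsilon_t\operatorname{dist}(x^k,S)$,

under Conditions 1 and 3 respectively. A stalled run has infinitely many passes and a finite total decrease, so the corresponding series converges.

Now let $t\varepsilon_t^2\to\infty$. If there are finitely many passes, the separation argument of Lemma 3 shows that $\operatorname{dist}(x^k,S)\to0$. Otherwise let $k(0)<k(1)<\cdots$ be the passes and put $D_t=p_{k(t)}-p^*$. Since $D_t\le|c|\operatorname{dist}(x^{k(t)},S)$, (9) gives

(10)  $D_{t+1}\le\bigl(1-\kappa L^{-d}|c|^{-1}\varepsilon_t^2\bigr)D_t$.

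Hence $D_t=O(t^{-2})$ and $D_t/\varepsilon_t^2\to0$. Any optimal solution, and any $x^k$ with $k(t)\le k\le k(t+1)$, satisfies the rows of $B_{k(t)}$ and has value at least $p^*$. By (7), all these points lie within $L^{d-1}D_t/\varepsilon_t^2$ of $x^{k(t)}$. The iterates therefore converge to the optimal solution.

## Convergence with at Most Three Variables

Suppose a run stalls under one of the three conditions. By Lemma 2 the value falls strictly at each pass, so no value is taken infinitely often. Let $H$ be the hyperplane $c\cdot x=\lim p_k$, and let $P$ be the orthogonal projection onto $c^\perp$.

**Lemma 4** For large $k$, the numbers $|P\nabla r|$, $r\in B_k$, are bounded away from zero uniformly in $k$.

Proof: We have

(11)  $\delta\le\ell_i(x^i)-\ell_i(x^{i+1})\le|P\nabla\ell_i|\operatorname{diam}X+L(p_i-p_{i+1})/|c|$.

This gives a uniform bound for all but finitely many cuts. The other cuts and the bounds of $X$ are finite in number. Any of them with $P\nabla r=0$ vanishes at just one value of $c\cdot x$, so it is basic only finitely often.

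We now take limits of linear programs, as in [5]. From any infinite family of pairs $j<k$ of consecutive passes, select a subsequence on which $k-j=n$ is constant and the following converge: the rows of $B_j$ and $B_k$, the cuts $\ell_j,\dots,\ell_{k-1}$, and the points $x^{j+i}\to\bar x^i\in H$ for $0\le i\le n+1$. By Lemma 3, the points $\bar x^0,\dots,\bar x^n$ are distinct and $\bar x^{n+1}\ne\bar x^n$.

**Lemma 5** The points $\bar x^0,\dots,\bar x^n$ lie in a proper affine subspace of $H$. In particular, $d\ge3$.

Proof: Some row $r\in B_j$ has $y_r\ge|c|/(dL)$. The points $x^j,\dots,x^k$ satisfy all rows of $B_j$, so (4) gives $r(x^{j+i})\to0$ for $i\le n$. By Lemma 4, a limit of these rows is not constant on $H$. Its zero set in $H$ contains two distinct points, so $\dim H\ge2$.

**Lemma 6** If $d=3$, then $\sum_{r\in B_k}|r(x^{k+1})|$ is bounded away from zero over the passes $k$.

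Proof: Each of these sums is positive. Suppose they tend to zero along some family of passes $k$. Let $j$ be the preceding pass and take a subsequence as above. By Lemma 5, $\bar x^0,\dots,\bar x^n$ lie on a line $\Lambda$. Let $\Lambda'$ be the line through $\bar x^n$ and $\bar x^{n+1}$. The limit of each row of $B_k$ vanishes on $\Lambda'$, and by Lemma 4 it vanishes nowhere else in $H$.

We first show that, far enough along the subsequence,

(12)  $p_{i+1}<p_i$, and $\ell_i$ has a positive multiplier in $B_{i+1}$, for $j\le i<k$.

The second assertion follows from the first by (5), because $x^i$ satisfies every row of LP$_{i+1}$ except $\ell_i$. The first holds for $i=j$. Suppose it holds for $i$, that $i+2\le k$, and that $p_{i+2}=p_{i+1}$. Nothing is dropped at iteration $i+1$, so $x^{i+2}$ is optimal in LP$_{i+1}$. Hence $\ell_i$ vanishes at both $x^{i+1}$ and $x^{i+2}$. If this happened infinitely often, the limit of $\ell_i$ would vanish at two points of $\Lambda$ and be at least $\delta$ at a third. This proves (12).

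In particular $\ell_{k-1}\in B_k$. Its limit is positive at $\bar x^{n-1}$, so $\Lambda'\cap\Lambda=\{\bar x^n\}$. Every other cut in LP$_k$ vanishes at one of $x^j,\dots,x^{k-1}$, either because it belongs to $B_j$ or by (12). The limits of these points are not on $\Lambda'$, so eventually no such cut belongs to $B_k$.

Thus $B_k$ consists of $\ell_{k-1}$ and two bounds, which we may take to be fixed bounds on $x_1$ and $x_2$. They vanish on $\Lambda'$, so $\Lambda'$ is parallel to $e_3$. As $\Lambda'\subset H$, we have $c_3=0$. Then $c$ is a combination of the gradients of the two bounds, and the multiplier of $\ell_{k-1}$ is zero. This contradicts (12).

When $d=3$ and part (a) holds, Lemma 6 and the first inequality in (7) show that each pass of a stalled run lowers the value by at least a fixed multiple of $\varepsilon_t$. Together with Lemma 5 and Theorem 1, this gives

**Theorem 2** For each of the three conditions, all tolerances are safe if $d\le2$, and tolerances with $\sum\varepsilon_t=\infty$ are safe if $d=3$.

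## Construction of the Constraint

We now use Kelley's cuts, with $d=3$ or $4$. Subscripts of coordinates are read modulo $d$. The examples have the form

(13)  minimize $s(x)=\sum_jx_j$ subject to $g(x)\le0$, $x\in[0,1]^d$,

with $g(1,\dots,1)<0$. Replacing each $x_j$ by $1-x_j$ turns this into NLP without changing multipliers, determinants or pivot levels.

The iterates will be at or near $e_k/q_k$, where $q_k$ decreases from $q_1=21/20$. In order that $g$ be smooth, the steps of this sequence must be smooth functions of its position.

**Lemma 7** Let $\alpha_k$ and $\beta_k$, $k\ge1$, be nonincreasing, with $1\ge\alpha_k\ge\beta_k>0$ and $\sum\alpha_k\beta_k<\infty$. There are nondecreasing $C^\infty$ functions $U,V$ on the line, with $0<V\le U\le1$ on $(1,q_1]$, such that for every small $h>0$ the sequence

(14)  $q_{k+1}=q_k-h\,U(q_k)V(q_k)$

satisfies $q_k>1$, $U(q_k)\ge\alpha_k$ and $V(q_k)\ge\beta_k$.

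Proof: Round $\alpha_k$ and $\beta_k$ up to powers of two; the hypotheses are preserved. Fill $(1,q_1]$ from right to left with intervals $J_1,I_1,J_2,I_2,\dots$, of lengths proportional to the following weights. The weight of $J_k$ is $\alpha_k\beta_k$. The weight of $I_k$ has a term $(i+1)^{-2}$ if $\alpha_{k+1}<\alpha_k=2^{-i}$, and a corresponding term for $\beta$; it is zero if neither changes. Each $i$ occurs at most twice, so the total weight is finite.

Put $U=\alpha_k$ and $V=\beta_k$ on $J_k$. On $I_k$, interpolate both with the same rescaled copy of a fixed monotone $C^\infty$ step function. Extend them continuously by constants outside $(1,q_1]$. Where $U$ changes from the value $2^{-i}$, its $n$-th derivative is $O(2^{-i}(i+1)^{2n})$, and likewise for $V$. So all derivatives tend to zero as $q\downarrow1$, and both functions are $C^\infty$.

For small $h$ the map $q\mapsto q-hU(q)V(q)$ is increasing, and $h\alpha_k\beta_k$ is at most the length of $J_k$ for every $k$. By induction, $q_k$ is not less than the right endpoint of $J_k$. The lemma follows.

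The construction uses only that $U,V$ are smooth and nondecreasing, that $0<V\le U\le1$ on $(1,q_1]$, and that $q_k>1$. For a small $\mu>0$, take $h=\mu^2/4$ and put

(15)  $a=\mu U,\qquad b=\mu V/4,\qquad F(q)=q-a(q)b(q)$.

Write $a_k=a(q_k)$, $b_k=b(q_k)$ and $\sigma_k=a_kb_k=q_k-q_{k+1}$. These sequences are positive and nonincreasing, and $b_k\le a_k/4$.

The cut made at iteration $k$ is to be $w^k\cdot x\ge1$. We list the entries of $w^k$ in the order $k,k+1,\dots,k+d-1$. For $d=3$ and $k\ge1$,

(16)  $w^0:\ (1,\ q_1,\ q_1-\sigma_1/2),\qquad w^k:\ (q_k/2,\ q_{k+1},\ q_{k+1}-\sigma_{k+1}/2)$.

For $d=4$ and $k\ge1$,

(17)  $w^0:\ (1,\ q_1,\ q_2,\ q_2+\sigma_2/2),\qquad w^k:\ (q_k/2,\ q_{k+1},\ q_{k+2},\ q_{k+2}+b_{k+2})$.

Call $g$ *admissible* if it is $C^\infty$ and Lipschitz on $E^d$, has a positive definite Hessian everywhere, and satisfies $g(1,\dots,1)<0$.

**Lemma 8** Let $v=(q_1,\dots,q_1,1)$, in the usual order of coordinates. There is an admissible $g^0$ whose tangent function at the origin is $6(1-v\cdot x)$, and whose tangent function at $e_i/q$, for all $i$ and $1\le q\le q_1$, is

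(18)  $2q\,[\,1-q\,s(x)+q\,x_i/2\,]$.

Proof: Choose a Lipschitz $C^\infty$ function $\psi$ with $\psi''>0$, $\psi(\tau)=1/\tau$ on $[1/2,2]$, $\psi(0)<5$, and $\psi<0$ on $[5,\infty)$. This is possible because the tangent to $1/\tau$ at $1/2$ has the value 4 at 0, and the tangent at 2 has the value $-1/4$ at 5. Let $\varphi(\tau)=\sqrt{1+\tau^2}-1$, and for $i=1,\dots,d$ put

(19)  $f_i=\psi(2s(x)-x_i)+\omega\sum_{j\ne i}\varphi(x_j),\qquad f_*=6(1-v\cdot x)+\omega\sum_j\varphi(x_j)$.

For $\omega>0$ these functions have positive definite Hessians. The function $f_*$ has the required tangent at the origin, and $f_i$ has the tangent (18) at $e_i/q$.

Take $\omega=0$ for a moment. At the origin, $f_*=6$ and $f_i<5$. At $e_i/q$, we have $f_i=q$, $f_j=q/2$ for $j\ne i$, and $f_*\le2/7$. At $(1,\dots,1)$, all the functions are negative. Fix $\omega>0$ so small that these strict comparisons persist.

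Now smooth the maximum in the standard way. Convolve the function $\max$ on $E^{d+1}$ with an even $C^\infty$ probability density of small support, and compose the result with $(f_*,f_1,\dots,f_d)$. The smoothed maximum is convex, and its partial derivatives are nonnegative with sum one. It is uniformly close to the maximum, and equals it wherever one argument leads by a small fixed margin. The composition is the desired $g^0$.

**Lemma 9** For small $\mu$ there is an admissible $g$ with tangent functions

(20)  $6(1-w^0\cdot x)$ at the origin, and $2q_k(1-w^k\cdot x)$ at $e_k/q_k$ for $k\ge1$.

As $\mu\to0$, $g-g^0\to0$ in the $C^2$ norm. The optimal value of (13) exceeds $21/20$.

Proof: Let $W_1=F$. If $d=3$, let $W_2=(F+F\circ F)/2$. If $d=4$, let $W_2=F\circ F$ and $W_3=W_2+b\circ W_2$. Then $w^k_{k+n}=W_n(q_k)$ for $k\ge1$ and $1\le n<d$.

Let $\chi$ be a smooth function equal to 1 for $|x|\le1/8$ and to 0 for $|x|\ge1/4$. Define

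(21)  $\displaystyle g=g^0+6\chi(x)(v-w^0)\cdot x+\sum_{i=1}^d\chi(x-e_i)\sum_{n=1}^{d-1}\frac2{x_i}\Bigl[\frac1{x_i}-W_n\Bigl(\frac1{x_i}\Bigr)\Bigr]x_{i+n}$.

The $i$-th term of the last sum vanishes on the $i$-th axis. At $e_i/q$ it changes the derivative with respect to $x_{i+n}$ from $-2q^2$ to $-2qW_n(q)$. This gives (20). The added terms have a fixed compact support and tend to zero with all their derivatives as $\mu\to0$. Hence $g$ is admissible for small $\mu$.

Adding the valid inequalities $w^k\cdot x\ge1$ for $k=1,\dots,d$, we find for small $\mu$ that every feasible point satisfies

(22)  $s(x)\ \ge\ d\big/\bigl[(d-\tfrac12)q_1+\mu\bigr]\ >\ 21/20$.

## Failure of Convergence

In the next two lemmas the nonbasic cuts are dropped at every iteration, and $\mu$ is small. Call an iteration *nondegenerate* if all its multipliers are positive and all its nonbasic rows are slack. Its optimal point and basis are then unique. Iteration 0 is nondegenerate, with $x^0=0$ and $\Delta_0=1$.

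We compute with the rows $1-w^k\cdot x$. The actual cuts (20) are these rows times factors between 2 and 6. Those factors divide the multipliers and pivot levels by at most 6, and they do not reduce the determinants.

**Lemma 10** Let $d=3$. Every iteration is nondegenerate. For $k\ge1$ the iterate is $x^k=e_k/q_k$, the multipliers are at least $\sigma_k/3$, the determinant is $q_k$, and the pivot level is at least $\sigma_k/4$.

Proof: We show by induction that $B_k$ consists of $w^{k-1}$ and the bounds $x_{k+1}\ge0$, $x_{k+2}\ge0$. These rows vanish at $e_k/q_k$ and have determinant $q_k$. Their multipliers are

(23)  $1/q_k,\qquad\sigma_k/(2q_k),\qquad1-q_{k-1}/(2q_k)$,

except that the last is $1-1/q_1$ when $k=1$. All are at least $\sigma_k/3$.

For $k\ge2$ the only other cut in LP$_k$ is $w^{k-2}$. Its $k$-th entry is $q_{k-1}-\sigma_{k-1}/2>q_k$, so it is slack. The remaining bounds are slack as well. Thus $x^k=e_k/q_k$, and by (20) the next cut is $w^k$.

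If $w^k$ is given weight $\theta$, the first multiplier falls by $\theta/2$ and the others fall by at most $q_1\theta$. They all remain nonnegative for $\theta=\sigma_k/4$.

**Lemma 11** Let $d=4$. The function $g$ can be changed by an arbitrarily small amount in the $C^2$ norm so that it remains admissible, the optimal value remains above $21/20$, and the following hold. Every iteration is nondegenerate and has value less than 1. For $k\le2$ there is no nonbasic cut. For $k\ge3$ the multipliers exceed $a_k/6$ and the determinant exceeds $b_k$.

Proof: We first check the intended bases at the points $e_k/q_k$. The basis $B_1$ consists of $w^0$ and the lower bounds on $x_2,x_3,x_4$. Its multipliers are positive because $w^0_1=q_1$ is strictly the largest entry of $w^0$.

For $k\ge2$, let $B_k$ consist of $w^{k-1}$, $w^{k-2}$, $x_{k+2}\ge0$ and $x_{k+3}\ge0$. For $k\ge3$ the two cuts have the following entries, in the order $k,\dots,k+3$:

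(24)  $w^{k-1}:\ (q_k,\ q_k-\sigma_k,\ q_{k+1}+b_{k+1},\ q_{k-1}/2)$,

(25)  $w^{k-2}:\ (q_k,\ q_k+b_k,\ q_{k-2}/2,\ q_{k-1})$.

Both are binding at $e_k/q_k$, and the determinant is $q_k(b_k+\sigma_k)>b_k$. Since $\sigma_k=a_kb_k$, their multipliers are

(26)  $y=1/[q_k(1+a_k)]>9/10\quad$ and $\quad a_ky$.

Using $b_{k+1}\le a_k/4$ and $1<q_i\le21/20$, we find that the multipliers of the bounds are

(27)  $z_{k+2}=y(\sigma_k-b_{k+1})+a_ky\,(q_k-q_{k-2}/2)\ \ge\ \tfrac9{40}\,a_ky$,

(28)  $z_{k+3}=y(q_k-q_{k-1}/2)-a_ky\,\sigma_{k-1}\ \ge\ y/3$.

All four multipliers exceed $a_k/6$. The only other cut in LP$_k$ is $w^{k-3}$. Its $k$-th entry exceeds $q_{k-1}$, so it is slack.

For $k=2$, the vector (25) is replaced by $(q_2,\ q_2+\sigma_2/2,\ 1,\ q_1)$, and the determinant is $3q_2\sigma_2/2$. With $y=1/(3q_2)$, the multipliers are

(29)  $y,\qquad2y,\qquad y\,[\sigma_2-b_3+2(q_2-1)],\qquad y\,[q_2-q_1/2-2\sigma_1]$,

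which are positive for small $\mu$.

The nonbasic bound $x_{k+1}\ge0$ is still binding for $k\ge2$. To make it slack, take $\eta_1=0$ and small $\eta_k>0$ for $k\ge2$, and put

(30)  $x^k=e_k/q_k+\eta_ke_{k+1}$.

For $k\ge0$, obtain $\tilde w^k$ from $w^k$ by changing two entries:

(31)  $\tilde w^k_{k+2}=q_{k+2}(1-\eta_{k+2}w^k_{k+3}),\qquad\tilde w^k_{k+1}=q_{k+1}(1-\eta_{k+1}\tilde w^k_{k+2})$.

Then $\tilde w^k\cdot x^{k+1}=\tilde w^k\cdot x^{k+2}=1$. Consider the strict inequalities established above for multipliers, determinants and slacks, together with $s(x^k)<1$ and the strict bound $21/20$ in (22). Each depends continuously on finitely many $\eta_i$, and each $\eta_i$ occurs in finitely many of them. They all persist if every $\eta_i$ lies below a suitable positive bound.

It remains to make $g$ produce these cuts. The origin and the points $e_k/q_k$ are distinct, and none is a limit of the others. Choose smooth cutoff functions $\chi_k$, $k\ge0$, equal to 1 near these respective points, with disjoint supports in a bounded set. Require $\eta_k$ to be so small that $\chi_k=1$ near $x^k$.

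Let $T_k$ be the tangent function of $g$ at $x^k$, and let $\tilde T_k$ be the function in (20) with $\tilde w^k$ in place of $w^k$. The coefficients of $\tilde T_k-T_k$ tend to zero with $\eta_k,\eta_{k+1},\eta_{k+2}$ (where $\eta_0=0$). Given $\zeta>0$, we may therefore also require that $\chi_k(\tilde T_k-T_k)$ have $C^{k+2}$ norm at most $\zeta2^{-k}$. Then

(32)  $g+\sum_k\chi_k(\tilde T_k-T_k)$

is $C^\infty$, is admissible for small $\zeta$, and has tangent function $\tilde T_k$ at $x^k$. By induction, the algorithm produces the points (30) and the stated bases.

**Theorem 3** For Kelley's algorithm, the safe tolerances are exactly those in Table 1. In every other case there is a problem with a single $C^\infty$ constraint, having a positive definite Hessian, on which every iteration is nondegenerate and passes, but $\lim p_k\ne p^*$.

Proof: Sufficiency is given by Theorems 1 and 2. For necessity, choose the sequences in Lemma 7 as follows.

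(i) If $\sum\varepsilon_t<\infty$, take $d=3$, $\alpha_k=1$ and $\beta_k=\varepsilon_k$. Then $\sigma_k\ge\mu^2\varepsilon_k/4$, and Lemma 10 serves for all three conditions.

(ii) For Condition 1 with $\sum\varepsilon_t^2<\infty$, take $d=4$ and $\alpha_k=\beta_k=\varepsilon_k$. Then $a_k\ge\mu\varepsilon_k$ and $b_k\ge\mu\varepsilon_k/4$ in Lemma 11.

(iii) For Condition 2 with arbitrary tolerances, take $d=4$, $\alpha_k=1$ and $\beta_k=2^{-k}$. Then $a_k\ge\mu$ in Lemma 11.

The tested quantities are positive at the finitely many initial iterations not covered by these estimates. So in each case there is $R\ge1$ such that every tested quantity at iteration $k$ is at least $\varepsilon_k/R$.

Multiply $g$ by $R$ and the objective by $R^2$. The iterates do not change. All multipliers and pivot levels grow by a factor of at least $R$, as does $\Delta_k$ for $k\ge1$, while $\Delta_0=1$. Hence every iteration passes, with $t=k$. Since $s(x^k)<1$ and $s>21/20$ on the feasible region, the run stalls with the wrong limiting value.

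To raise the dimension, add each new variable $x_j$ to the objective, and add a small positive multiple of $\varphi(x_j)$ to $g$. The new variables stay at zero, and their bounds have multiplier 1.

Case (iii) contradicts the statement following Condition 2 in [5], when a linear objective is used directly, as it is in the example of that paper. (If the objective is instead moved into a constraint, LP$_0$ has zero multipliers, and Condition 2 read literally never permits a drop.) We make no claim against the results of [2] cited there.

The construction also gives a lower bound for Condition 1 with a fixed tolerance.

**Corollary 1** For every small fixed $\varepsilon$ there is a problem (13) with $d=4$ on which, under Condition 1, every iteration $3\le k\le10^{-6}\varepsilon^{-2}$ passes and has a value more than $1/20$ from the optimum. Its constraint tends to $g^0$ in the $C^2$ norm as $\varepsilon\to0$.

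Proof: Use Lemma 11 with $U(q)=V(q)=q-1$ and $\mu=1000\varepsilon$. Then $q_k>1$ and $\sigma_k\le\mu^2/1600$. For $k\le\mu^{-2}$ it follows that $a_k\ge\mu/21$ and $b_k\ge\mu/84$. When also $k\ge3$, the actual multipliers exceed $a_k/36>\varepsilon$, and $\Delta_k>b_k>\varepsilon$. For $k\le2$ there is nothing to drop, so the outcome of the test is immaterial.

The constants $L$ and $\kappa$ are uniform over these problems. By (10), $O(\varepsilon^{-2})$ passes bring the value within $1/20$ of the optimum, so the exponent 2 is exact.

## Extension to Veinott's Algorithm

Serrano, Schwarz and Gleixner [7] showed that Veinott's algorithm is Kelley's algorithm applied to the gauge of the feasible region. Following that idea, we make our constraint homogeneous at the cost of one variable.

**Theorem 4** For $d\ge5$, the last column of Table 1 gives exactly the safe tolerances for every choice of $\rho$, and in particular for Veinott's algorithm.

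Proof: Sufficiency is Theorem 1. For necessity, take an example from Theorem 3 with $d-1$ variables, written in the form (1), (2). Thus $g(0)<0$, and $g$ has a global Lipschitz constant $K$. For $u>0$ put

(33)  $\gamma(x,u)=u+\nu\,u\,g(x/u)$.

This function is smooth, convex and positively homogeneous, and $\gamma\le u+\nu K|x|$. Choose $\nu>0$ so that $\nu K|x|\le1/8$ near $X$.

Let $\Psi$ be convex, nondecreasing and $C^\infty$, with $\Psi(\tau)=-1/2$ for $\tau\le1/4$ and $\Psi(\tau)=\tau-1$ for $\tau\ge3/4$. For $x$ near $X$, the function $\hat g=\Psi(\gamma)/\nu$ is a negative constant when $u\le1/8$. It therefore extends to a smooth convex function near $X\times[0,1]$, with $\hat g(0,0)<0$. Consider

(34)  maximize $c\cdot x+Mu$ subject to $\hat g(x,u)\le0$, $(x,u)\in X\times[0,1]$.

The feasible points with $u=1$ form $S\times\{1\}$. Suppose $g(x)>0$, and let $\ell_x$ be Kelley's cut for $g$ at $x$. Any cut for (34) at $(x,1)$ is taken at a point of the ray through $(x,1)$ where $\gamma\ge1$. By homogeneity it does not depend on $\rho$, and it is

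(35)  $\ell_x(y)+\bigl(\ell_x(0)+1/\nu\bigr)(u-1)\le0$.

The coefficients of $u$ in (35) are bounded. The multipliers of the cuts in our examples are also bounded, including during a pivot, because the entries of the vectors $w^k$ and $\tilde w^k$ are positive and bounded away from zero. For large $M$, adjoining the bound $u\le1$ to $B_k$ therefore gives a nondegenerate optimal basis in which that bound has multiplier at least 1. The other multipliers, the determinant and the pivot level are unchanged.

It follows that the iterates are $(x^k,1)$ and that every iteration passes. No limit point of this sequence is feasible, so the run stalls. By compactness, the optimal value of (34) minus $M$ tends to $p^*$ as $M\to\infty$. For large $M$ the limiting value is therefore wrong as well.

For Veinott's algorithm with $d=3$ or $4$, Theorems 1 and 2 still apply, but we have not shown that all of their conditions are necessary.
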